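# A short proof of the parameterization theorem for stratified chain regression graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stratified chain regression graphs describe marginal, conditional and context-specific independencies among categorical variables. Nicolussi and Cazzaro characterized the resulting models by linear constraints on regression parameters based on baseline logits. In this work, we give a short and self-contained proof of their theorem. For a strictly positive distribution, the global stratified Markov property, with conditioning sets that contain the context variables, is equivalent to these constraints together with the recursive factorization over the chain components. The proof rests on two elementary lemmas, one on cuts of a graph and one on the margins of a table. It needs neither the composition property nor the general theory of marginal log-linear parameters.

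*Keywords:* Chain graphs; context-specific independence; m-separation; multivariate logistic parameters; stratified Markov properties

## 1. Introduction

When the variables of a contingency table fall into ordered groups, their joint distribution can be described by regressing each group on the earlier ones. Chain regression graphs display the independencies of such a system, see Cox and Wermuth [4] and Drton [7]. Some independencies, called context-specific, hold only for particular values of the conditioning variables. They can be displayed by letting arcs disappear in given contexts, as in Boutilier et al. [3], Pensar et al. [21] and Nyman et al. [20].

Nicolussi and Cazzaro [19] combined these ideas in the stratified chain regression graphical model. Their main result, [19, Theorem 4.3], describes the model by linear constraints on the hierarchical multinomial marginal (HMM) parameters of Bartolucci et al. [1]. Their argument starts from pairwise statements and assembles joint independencies by the composition property, which discrete distributions need not have. It relies on Sadeghi and Lauritzen [23] for the global Markov property, and on Bergsma and Rudas [2] and Nicolussi and Cazzaro [18] for the translation into parameters.

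For graphs without labels, different authors have supplied the links of another route. Marchetti and Lupparelli [17] characterized a regression Markov property by zero constraints, using marginal log-linear parameters. Javidian and Valtorta [11] showed that this property is equivalent to four others, including the global and ordered local properties of Richardson [22]. Evans and Richardson [9] treated more general mixed graphs through a factorization into heads and tails.

In this work, we prove the theorem directly from the definitions, with or without labels. We describe m-separation by cuts, so that a single induction over the components reduces the global property to two local conditions. Each local condition is an equality between two tables, which we check by comparing their logits. No augmented graph, head–tail factorization or cited theorem enters the proof.

The ingredients have precedents, and our contribution is the short route through them. Lemma 1 is a mixed-graph form of the pruning test of Darwiche [6], and is close to the enlargement and partition criteria of Koster [13] and Eichler [8]. The local conditions are those of [17] with a context added, and induction along an ordering is classical for directed graphs (Lauritzen et al. [14]). Lemma 2 is known, see Glonek and McCullagh [10] and [2]; we prove it by the familiar divergence argument (cf. Csiszár [5]). Its use for marginal independence goes back to Kauermann [12] and Lupparelli et al. [16].

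As the logits require, distributions are strictly positive. We make explicit two conventions that are implicit in [19]: conditioning sets contain the context variables, and the regression system includes the recursive factorization over the components. The independence model is the one defined by the global property [19, Definition 3.5]. We prove the theorem both when contexts are taken one at a time and when they are combined. Appendix A.1 explains why the merging rule R2 of [19] cannot be added as an unrestricted rule of inference.

Section 2 introduces chain graphs and cuts, and Section 3 treats the stratified Markov properties. Section 4 states the main theorem and Section 5 concludes. Appendix A.1 also recovers the graphoid and pairwise results of [19]. The proofs are collected in Appendix A.2.

## 2. Chain regression graphical model

Let $X_V$ be a finite vector of categorical variables, where $X_v$ takes values in $\mathcal I_v=\{1,\dots,r_v\}$. We write $\mathcal I_A=\prod_{v\in A}\mathcal I_v$.

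A *chain graph* on $V$ comes with an ordered partition of $V$ into components $T_1,\dots,T_s$. Bidirected arcs ($\leftrightarrow$) lie within a component, and arrows ($\to$) go from an earlier component to a later one. An arc *points into* $T_h$ if it has an arrowhead there. The predecessors of $T_h$ form the set $R_h=T_1\cup\dots\cup T_{h-1}$. The set $\mathrm{pa}(A)$ consists of the vertices with an arrow to some vertex of $A$. The set $\mathrm{An}(C)$ consists of $C$ and the vertices with a directed path to $C$. An arrow *leaves* $C$ if its tail is in $C$, wherever its head lies.

An inner vertex of a path is a *collider* if both of its arcs on the path have an arrowhead at it. Otherwise it is a *non-collider*, and is the tail of an arrow of the path. A path is *m-connecting* given $C$ if its colliders are in $\mathrm{An}(C)$ and its non-colliders are outside $C$. For disjoint $A,B,C$, the sets $A$ and $B$ are *m-separated* given $C$ if no such path joins them.

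**Definition 2.1.** A *$C$-cut* is a pair $(U,U')$ of disjoint sets of vertices such that no bidirected arc joins $U$ to $U'$, and
$$C\subseteq U\cup U',\qquad \mathrm{pa}(U)\subseteq U\cup C,\qquad \mathrm{pa}(U')\subseteq U'\cup C .$$

**Lemma 1.** *Let $A,B,C$ be disjoint sets of vertices of a chain graph. Then $A$ and $B$ are m-separated given $C$ if and only if there is a $C$-cut with $A\subseteq U$ and $B\subseteq U'$.*

**Example 2.1.** In $1\to2\leftarrow3$, the pair $(\{1\},\{3\})$ is a $\varnothing$-cut. No $\{2\}$-cut has 1 and 3 on opposite sides, because the side containing 2 must contain both of its parents.

An *independence model* is a collection of statements $\langle A,B|C\rangle$ about disjoint sets, including those with $A$ or $B$ empty. We refer to the following standard properties.

- **S1** (symmetry). $\langle A,B|C\rangle$ implies $\langle B,A|C\rangle$.
- **S2** (decomposition). $\langle A,B\cup D|C\rangle$ implies $\langle A,B|C\rangle$.
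- **S3** (weak union). $\langle A,B\cup D|C\rangle$ implies $\langle A,B|C\cup D\rangle$.
- **S4** (contraction). $\langle A,B|C\cup D\rangle$ and $\langle A,D|C\rangle$ imply $\langle A,B\cup D|C\rangle$.
- **S5** (intersection). $\langle A,B|C\cup D\rangle$ and $\langle A,D|C\cup B\rangle$ imply $\langle A,B\cup D|C\rangle$.
- **S6** (composition). $\langle A,B|C\rangle$ and $\langle A,D|C\rangle$ imply $\langle A,B\cup D|C\rangle$.

Probabilistic conditional independence satisfies S1–S4. The main theorem does not use S5 or S6.

## 3. Stratified chain regression graphical model

A *context* is a cell $c\in\mathcal I_L$, where $L\subseteq V$ may be empty. Throughout, $L$ denotes the set of variables of $c$, and $c_R$ is the restriction of $c$ to $L\cap R$.

Statements now have the form $\langle A,B|C;c\rangle$ with $L\subseteq C$. Such a statement holds for a distribution $P$ if $X_A$ and $X_B$ are independent given $X_C=i_C$, for every $i_C$ that extends $c$. Properties S1–S6 are read with one common context, whose variables lie in $C$. We add one property.

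- **S0** (specialization). $\langle A,B|C;c'\rangle$ implies $\langle A,B|C;c\rangle$ if $c$ extends $c'$ and $L\subseteq C$.

The statements that hold for a strictly positive $P$ satisfy S0 by definition. They satisfy S1–S4 because, for fixed $c$, they are ordinary conditional independencies under $P(\,\cdot\mid X_L=c)$.

**Definition 3.1.** A *stratified chain graph* $\mathcal G$ is a chain graph in which some arcs carry a label $(l,\mathcal K)$, with $l\ne\varnothing$ and $\mathcal K\subseteq\mathcal I_l$. If the arc points into $T_h$, then $l\subseteq R_h$, and $l$ contains neither endpoint of the arc.

This includes all the labelings admitted in [19]. The further restrictions of [19, Lemma 2] will not be needed.

**Definition 3.2.** The empty context is a context of $\mathcal G$. Its graph $\mathcal G_\varnothing$ is the *full graph*, which keeps every arc. The other contexts of $\mathcal G$ and their *reduced graphs* $\mathcal G_c$ follow one of two conventions.

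- *Separate contexts* [19, Definition 3.4]. The contexts are the cells that occur in the labels. We obtain $\mathcal G_c$ by deleting the arcs whose label has $l=L$ and $c\in\mathcal K$.
- *Joint contexts.* Every cell of every $\mathcal I_L$ is a context. We obtain $\mathcal G_c$ by deleting the arcs whose label has $l\subseteq L$ and $c_l\in\mathcal K$, except for arrows leaving $L$.

We write $\mathrm{pa}_c$ for parents in $\mathcal G_c$. The proof of the main theorem uses only two features of these conventions.

**(a)** No arrow leaving $L$ is deleted in $\mathcal G_c$.

**(b)** For each $h$, some restriction $c'$ of $c_{R_h}$ is a context of $\mathcal G$ such that $\mathcal G_{c'}$ and $\mathcal G_c$ have the same arcs pointing into $T_h$.

Feature (a) is immediate from the definitions. For (b), recall that the labels of arcs pointing into $T_h$, and the tails of such arrows, lie in $R_h$. For separate contexts, take $c'=c$ if $L\subseteq R_h$ and $c'=\varnothing$ otherwise. For joint contexts, take $c'=c_{R_h}$.

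**Definition 3.3.** The model $\mathcal J(\mathcal G)$ consists of the statements $\langle A,B|C;c\rangle$ such that $c$ is a context of $\mathcal G$, $L\subseteq C$, and $A$ and $B$ are m-separated given $C$ in $\mathcal G_c$. A distribution has the *global stratified Markov property* if all these statements hold for it.

**Example 3.1.** Take binary variables, with $T_1=\{1,2\}$, $T_2=\{3,4,5\}$ and all possible arcs. Label $3\leftrightarrow4$ with $X_1=1$, and $3\leftrightarrow5$ with $X_2=1$. Both conventions give $\langle 3,4|\{1,2\};X_1=1\rangle$ and $\langle 3,5|\{1,2\};X_2=1\rangle$. Joint contexts also give $\langle 3,\{4,5\}|\{1,2\};X_1=X_2=1\rangle$.

**Definition 3.4.** Let $c$ be a context of $\mathcal G$, let $S,S'$ be disjoint subsets of a component $T_h$, and put $R=R_h$. The *local statements* are:

- **L1.** $\langle S,S'|R;c_R\rangle$, when no arc of $\mathcal G_c$ joins $S$ to $S'$;
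- **L2.** $\langle S,R\setminus Z|Z;c_R\rangle$, when $\mathrm{pa}_c(S)\cup(L\cap R)\subseteq Z\subseteq R$.

**Theorem 3.1.** *Under either convention, an independence model satisfying S0–S4 contains $\mathcal J(\mathcal G)$ if and only if it contains all the local statements.*

## 4. Parameterization for stratified chain regression graph models

### 4.1. Logits and regression parameters

Let $q$ be a strictly positive probability table on $\mathcal I_S$, with margins $q_A$. For nonempty $A\subseteq S$, its baseline logit contrast is the array
$$\lambda_A(q)(i_A)=\sum_{J\subseteq A}(-1)^{|A\setminus J|}\log q_A(i_J,\mathbf 1_{A\setminus J}),\qquad i_A\in\mathcal I_A. \tag{1}$$
It depends on $q$ only through $q_A$.

**Lemma 2.** *Let $q$ and $r$ be strictly positive probability tables on $\mathcal I_S$.*

1. *If $q_A$ is the product of its margins on two nonempty complementary subsets of $A$, then $\lambda_A(q)=0$.*
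2. *If $\lambda_A(q)=\lambda_A(r)$ for every nonempty $A\subseteq S$, then $q=r$.*

Let $\Pi_h$ be the union of the components that contain a parent of $T_h$ in the full graph. This is $\mathrm{pa}_T(T_h)$ in [19]. The regression system takes $X_{\Pi_h}$ as the covariates of $X_{T_h}$, which means that
$$X_{T_h}\perp\!\!\!\perp X_{R_h\setminus\Pi_h}\mid X_{\Pi_h},\qquad h=1,\dots,s. \tag{2}$$
Equivalently, $P$ is the product of the conditional laws of $X_{T_h}$ given $X_{\Pi_h}$. In [19], this requirement enters when the HMM parameters linking $T_h$ to its other predecessors are set to zero. It cannot be dropped: for $1\to2\to3$ it is the only restriction.

For nonempty $A\subseteq T_h$ and $y\in\mathcal I_{\Pi_h}$, let $\eta_A(y)$ be the array (1) of the law of $X_A$ given $X_{\Pi_h}=y$. Möbius inversion gives a unique expansion
$$\eta_A(y)=\sum_{t\subseteq\Pi_h}\beta^A_t(y_t) \tag{3}$$
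in which $\beta_t^A(y_t)=0$ whenever a coordinate of $y_t$ equals 1. These are the regression parameters of [19].

Write $y^Q$ for the cell obtained from $y$ by resetting all coordinates outside $Q$ to 1. Evaluating (3) at $y^Q$ gives
$$\eta_A(y^Q)=\sum_{t\subseteq Q}\beta^A_t(y_t),\qquad Q\subseteq\Pi_h. \tag{4}$$

### 4.2. The constraints

A set is *connected* in $\mathcal G_c$ if the subgraph that it induces is connected.

**Theorem 4.1.** *Let $\mathcal G$ be a stratified chain graph, with either convention for contexts, and let $P$ be strictly positive. Then $P$ has the global stratified Markov property if and only if it satisfies (2) and the following constraints. For every context $c$ of $\mathcal G$, every $h$, every nonempty $A\subseteq T_h$, and every $y\in\mathcal I_{\Pi_h}$ that agrees with $c$ on $L\cap\Pi_h$,*
$$\eta_A(y)=0\qquad\text{if $A$ is not connected in }\mathcal G_c, \tag{5}$$
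$$\eta_A(y)=\sum_{t\subseteq\mathrm{pa}_c(A)}\beta_t^A(y_t)\qquad\text{if $A$ is connected in }\mathcal G_c. \tag{6}$$

With separate contexts, this is [19, Theorem 4.3]. The empty context gives constraints (i) and (ii) there. The other contexts give (iii) and (iv), each reduced graph being used at its own cell, as in [19, Example 4.4].

**Example 4.1 (Continuation of Example 3.1).** With separate contexts, the constraints are $\eta_{34}(1,y_2)=0$ and $\eta_{35}(y_1,1)=0$ for all $y_1,y_2$. Joint contexts add $\eta_{345}(1,1)=0$.

## 5. Conclusions

In this work, we obtained the parameterization theorem by passing through two local conditions. Cuts connect these conditions to m-separation, and the uniqueness of a table with given logits connects them to the constraints. Labels require only features (a) and (b) of the reduced graphs. We considered strictly positive distributions and baseline logits. The variant for local logits, smoothness and estimation, which are also discussed in [19], were not treated.

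## Appendices

### A.1. Further results

Nothing in this subsection is needed for Theorem 4.1.

**Graphoid and pairwise properties.** Let $\gamma\in T_h$, and let $\delta\ne\gamma$ lie in $T_h\cup R_h$. The *pairwise statements* of [19] are $\langle\gamma,\delta|R_h\setminus\{\delta\};c\rangle$. Here $c$ is empty if no arc joins $\gamma$ and $\delta$, and $c$ ranges over $\mathcal K$ if their arc has label $(l,\mathcal K)$.

The next two results are precise forms of [19, Theorem 3.1 and Corollary 3.1]. For graphs without labels, see also [23] and Lauritzen and Sadeghi [15].

**Corollary A.1.** *Under either convention, the statements of $\mathcal J(\mathcal G)$ with a fixed context satisfy S1–S6. With joint contexts, $\mathcal J(\mathcal G)$ also satisfies S0.*

**Corollary A.2.** *Under either convention, an independence model satisfying S0–S6 contains $\mathcal J(\mathcal G)$ if and only if it contains the pairwise statements.*

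**Note on merging statements.** To shorten lists of statements, [19, Definition 3.6] gives a rule R2. It merges $\langle A,B|C\rangle$ and $\langle A,D|E\rangle$, from compatible contexts, into $\langle A,B\cup D|(C\cup E)\setminus(B\cup D)\rangle$ in the combined context.

This cannot be a general rule of inference. Take $1\to2\leftarrow3$ and an isolated vertex 4, with any context carried by unrelated vertices. The rule turns $\langle1,3|\varnothing\rangle$ and $\langle1,4|2\rangle$ into $\langle1,\{3,4\}|2\rangle$, which fails in general.

The composition and intersection instances of the rule, with all context variables in the common conditioning set, are valid in $\mathcal J(\mathcal G)$ for joint contexts, by Corollary A.1. Theorem 4.1 then supplies the corresponding constraints. Those for separate contexts do not suffice, as the next example shows.

**Example A.1.** In Example 3.1, let $(X_1,X_2)$ be uniform and independent of $(X_3,X_4,X_5)$, with
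$$p(i_3,i_4,i_5)=\tfrac18\bigl(1+\theta(-1)^{i_3+i_4+i_5}\bigr),\qquad 0<\theta<1.$$
All two-way margins are uniform, so the pairwise statements and the constraints for separate contexts hold. However, $X_3$ is not independent of $(X_4,X_5)$ given $X_1=X_2=1$. Thus S6 can fail for a positive distribution, and it cannot be omitted from Corollary A.2.

### A.2. Proofs

**Proof of Lemma 1.** Suppose that the cut exists. The set $W=U\cup U'$ contains $A\cup B\cup C$ and its own parents. Consider an m-connecting path from $A$ to $B$. From any of its non-colliders, following the arrows of the path leads to an endpoint or to a collider. Hence the path lies in $W$, and it contains an arc between $U$ and $U'$. Such an arc is an arrow leaving $C$. Its tail is neither an endpoint nor an allowed non-collider, a contradiction.

Conversely, enlarge $A$ and $B$ as far as possible while keeping $A,B,C$ disjoint and $A,B$ m-separated given $C$. We claim that $\mathrm{pa}(A)\subseteq A\cup C$.

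Suppose instead that $v\to a$, with $a\in A$ and $v\notin A\cup C$. Then $v\notin B$, since a single arc is m-connecting. An m-connecting path from $v$ to $B$ would give one from $A$ to $B$: take a final segment if the path meets $A$, and prefix $a\leftarrow v$ otherwise. So $v$ could be added to $A$, a contradiction. Likewise $\mathrm{pa}(B)\subseteq B\cup C$.

Therefore $W=A\cup B\cup\mathrm{An}(C)$ contains its own parents. From the subgraph on $W$, delete the arrows leaving $C$. No remaining path joins $A$ to $B$. Indeed, a shortest one would have all its inner vertices in $\mathrm{An}(C)$ and no non-collider in $C$, so it would be m-connecting.

Let $U$ be the union of the connected pieces of this subgraph that meet $A$, and put $U'=W\setminus U$. Every arc between $U$ and $U'$ is an arrow leaving $C$, so $(U,U')$ is the required cut. $\square$

**Proof of Theorem 3.1.** *Global implies local.* Let $S,S'$ be as in L1 and $Z$ as in L2, and take $c'$ from (b). Then $(S,S'\cup R)$ is a $Z$-cut of $\mathcal G_{c'}$. Lemma 1 and S0 give
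$$\langle S,\;S'\cup(R\setminus Z)\,|\,Z;c_R\rangle .$$
The choice $Z=R$ is L1, and the choice $S'=\varnothing$ is L2.

*Local implies global.* Let $\langle A,B|C;c\rangle\in\mathcal J(\mathcal G)$, and take a $C$-cut $(U,U')$ of $\mathcal G_c$ from Lemma 1. Put $R_{s+1}=V$ and
$$C_h=C\cap R_h,\qquad M_h=(U\cap R_h)\setminus C,\qquad M_h'=(U'\cap R_h)\setminus C.$$
We prove by induction that the model contains
$$\langle M_h,M'_h|C_h;c_{R_h}\rangle. \tag{7}$$
The case $h=1$ is trivial, and the case $h=s+1$ gives the theorem by decomposition.

Assume (7), and let $S=U\cap T_h$ and $S'=U'\cap T_h$. We use symmetry freely and omit the context $c_{R_h}$, whose variables lie in $C_h$. By the definition of a cut, no arc of $\mathcal G_c$ joins $S$ to $S'$, and
$$\mathrm{pa}_c(S)\subseteq M_h\cup C_h,\qquad \mathrm{pa}_c(S')\subseteq M'_h\cup C_h.$$
L2 and decomposition give $\langle S,M'_h|M_h\cup C_h\rangle$. Contraction with (7) yields
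$$\langle M_h\cup S,\;M'_h\,|\,C_h\rangle. \tag{8}$$
Next, contract $\langle S',S|R_h\rangle$, from L1, with L2 for $S'$ and $Z=M'_h\cup C_h$. After decomposition, this yields
$$\langle M_h\cup S,\;S'\,|\,M'_h\cup C_h\rangle. \tag{9}$$
Contraction of (8) and (9) gives $\langle M_h\cup S,M'_h\cup S'|C_h\rangle$. Since $C\cap T_h\subseteq S\cup S'$, weak union moves $C\cap T_h$ into the conditioning set. Then S0 extends the context to $c_{R_{h+1}}$, which proves (7) for $h+1$. $\square$

**Proof of Lemma 2.** For part 1, $\log q_A$ is a sum of two functions, each of which ignores some coordinate $v\in A$. For such a function, the terms of (1) indexed by $J$ and $J\cup\{v\}$ cancel, where $v\notin J$.

For part 2, we use induction on $|S|$, the empty case being trivial. By induction, $q_J=r_J$ for every proper subset $J$ of $S$. Put $f=\log q-\log r$. The equality $\lambda_S(q)=\lambda_S(r)$ reads
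$$f(i)=-\sum_{J\subsetneq S}(-1)^{|S\setminus J|}f(i_J,\mathbf 1_{S\setminus J}).$$
Each term on the right depends only on $i_J$, so it has the same mean under $q$ and $r$. Hence
$$\sum_i\bigl(q(i)-r(i)\bigr)\bigl(\log q(i)-\log r(i)\bigr)=0.$$
Every summand is nonnegative and vanishes only if $q(i)=r(i)$. $\square$

**Proof of Theorem 4.1.** By Theorem 3.1, we may replace the global property by the local statements. Condition (2) is one of them, namely L2 with the empty context, $S=T_h$ and $Z=\Pi_h$. We may therefore assume (2) in both directions.

Fix $h$ and put $R=R_h$. Let $p_S^y$ be the law of $X_S$ given $X_R=y$, for $S\subseteq T_h$. By (2), it depends on $y$ only through $y_{\Pi_h}$. Thus in (5) and (6) we may let $y$ range over
$$Y_c=\{y\in\mathcal I_R: y\text{ extends }c_R\},$$
with $\eta_A(y)=\lambda_A(p_A^y)$. The local statements say exactly that, for all contexts $c$ and all $y,y'\in Y_c$,
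$$p^y_{S\cup S'}=p^y_S\otimes p^y_{S'}\qquad\text{if no arc of $\mathcal G_c$ joins the disjoint sets $S,S'$}, \tag{10}$$
$$p^y_S=p^{y'}_S\qquad\text{if $y$ and $y'$ agree on }\mathrm{pa}_c(S). \tag{11}$$

*The constraints imply (10) and (11).* We compare the logits of the two sides of (10). If $A$ is contained in $S$ or in $S'$, both sides have the same $A$-margin, and hence the same $\lambda_A$. If $A$ meets both sets, it is not connected. Then $\lambda_A$ vanishes on the left by (5), and on the right by Lemma 2(1). So Lemma 2(2) gives (10).

Now let $y,y'\in Y_c$ agree on $\mathrm{pa}_c(S)$. For every nonempty $A\subseteq S$, we have $\mathrm{pa}_c(A)\subseteq\mathrm{pa}_c(S)$, so (5) or (6) gives $\eta_A(y)=\eta_A(y')$. Lemma 2(2) gives (11).

*Conditions (10) and (11) imply the constraints.* If $A$ is not connected, it splits into two nonempty sets joined by no arc. Then (10) and Lemma 2(1) give (5).

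For (6), put $Q=\mathrm{pa}_c(A)$ and $y'=y^{Q\cup(L\cap R)}$. Since $y'\in Y_c$, condition (11) gives $p^y_A=p^{y'}_A$. The cells $y'$ and $y^Q$ can differ only on $L\setminus Q$. By (a), this set contains no parent of $A$ in the full graph. So (11) for the empty context gives $p_A^{y'}=p_A^{y^Q}$. Hence $\eta_A(y)=\eta_A(y^Q)$, which is (6) by (4). $\square$

This completes the proof of the main theorem. We turn to the results of Appendix A.1.

**Proof of Corollary A.1.** Work in $\mathcal G_c$. Properties S1, S2 and S6 are immediate from the definition of m-separation. For S3, a $C$-cut with $D\subseteq U'$ is also a $(C\cup D)$-cut.

For S4 and S5, the first premise gives a $(C\cup D)$-cut with $A\subseteq U_1$ and $B\subseteq U_1'$. The second gives a $C$-cut or a $(C\cup B)$-cut with $A\subseteq U_2$ and $D\subseteq U_2'$. Put $U=U_1\cap U_2$ and $U'=U_1'\cup U_2'$. These sets are disjoint, cover $C$, and are joined by no bidirected arc. Also $A\subseteq U$ and $B\cup D\subseteq U'$, so $\mathrm{pa}(U')\subseteq U'\cup C$. Finally,
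$$\mathrm{pa}(U)\subseteq(U_1\cup C\cup D)\cap(U_2\cup C\cup B)\subseteq U\cup C,$$
because $U_1\cap B$, $U_2\cap D$ and $B\cap D$ are empty. Thus $(U,U')$ is a $C$-cut, and Lemma 1 applies.

For S0 with joint contexts, let $c$ extend $c'$ with $L\subseteq C$. Any arc of $\mathcal G_c$ that is absent from $\mathcal G_{c'}$ is an arrow leaving $L$. Hence every $C$-cut of $\mathcal G_{c'}$ is a $C$-cut of $\mathcal G_c$. $\square$

**Proof of Corollary A.2.** Each pairwise statement is a local statement, so Theorem 3.1 gives one direction.

Conversely, fix $c$ and $h$, and put $R=R_h$. Let $\gamma\in T_h$ and $\delta\in T_h\cup(R\setminus L)$ be distinct and joined by no arc of $\mathcal G_c$. Their arc is either missing from the full graph or has a label satisfied by $c_R$. In both cases, S0 gives $\langle\gamma,\delta|R\setminus\{\delta\};c_R\rangle$.

Composition of these statements over $\gamma\in S$ and $\delta\in S'$ gives L1. For $Z$ as in L2, composition over $\gamma\in S$ gives $\langle S,\delta|R\setminus\{\delta\};c_R\rangle$ for each $\delta\in R\setminus Z$. Repeated intersection then gives L2, and Theorem 3.1 completes the proof. $\square$
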